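\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tv}{\tilde v}
\newcommand{\eps}{\varepsilon}

\title{Envy-Freeness up to any $k$ Goods with Error $o(1/k)$\\ for Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider allocations of indivisible goods among $n$ agents with additive valuations that are approximately envy-free up to any $k$ goods ($\alpha$-EF$k$X). For arbitrary $n$, Filos-Ratsikas, Kalantzis and Wang obtained $\alpha=\frac{k+1}{k+2}$, and Amanatidis, Korfiati, Matiatos and Voudouris raised this to $\alpha=1-\frac1{2k}+O(k^{-2})$. We reduce the error by a polynomial factor: for every $n$ there is a full $\alpha$-EF$k$X allocation with $\alpha=1-O(\sqrt{\log k}/k^{3/2})$. When $n\ge k/\log k$, we obtain $\alpha=1-O(\log k/k^2)$. The allocations can be computed in polynomial time, even if $k$ is part of the input. The improvement is asymptotic in $k$ and does not affect the best known factors for small $k$.
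\end{abstract}

\section{Introduction}

When goods cannot be split, there may be no way to divide them without creating envy, and discrete fair division asks how little envy can be guaranteed. A prominent benchmark is \emph{envy-freeness up to any good} (EFX) \cite{CKMPSW}: whichever good is deleted from a bundle, nobody should prefer what is left to her own share. For additive valuations, EFX allocations exist for three agents \cite{CGM} and, by a recent preprint, for four \cite{four}. The general case is open, and two relaxations have received particular attention:
\begin{itemize}
\item[-] \emph{$\alpha$-EFX}, where an agent needs only an $\alpha$ fraction of her value for what is left. The factor $0.618$ of \cite{AMN} was recently raised to $1/\sqrt2$ \cite{sqrt2}.
\item[-] \emph{EF$k$X}, where any $k$ goods are deleted. EF2X allocations exist for restricted additive valuations \cite{ARS} and for four agents \cite{AGS}.
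\end{itemize}

Filos-Ratsikas, Kalantzis and Wang \cite{FKW} studied the two relaxations together. They showed that $\frac{k+1}{k+2}$-EF$k$X allocations exist for all $k\ge2$ and any number of agents, with a polynomial-time algorithm for fixed $k$. Amanatidis, Korfiati, Matiatos and Voudouris \cite{AKMV} improved the factor to $(\sqrt{4k^2+1}-1)/(2k)$, and their allocations are also envy-free up to one good (EF1). Both factors are $1-\Theta(1/k)$, the order already achieved by $k$ rounds of Round Robin followed by envy cycle elimination.

\subsection{Our Contribution}

We show that the error can be made polynomially smaller than $1/k$.

\begin{inftheorem}
For every $k\ge2$ and any number of agents with additive valuations, a $\big(1-O(\sqrt{\log k}/k^{3/2})\big)$-EF$k$X allocation exists and can be found in polynomial time.
\end{inftheorem}

\noindent Thus $k=O(\eps^{-2/3}\log^{1/3}(1/\eps))$ suffices for the factor $1-\eps$, whereas the bounds above require $k=\Omega(1/\eps)$. Our analysis is weakest when there are about $\sqrt{k/\log k}$ agents. With many agents, the error decays almost quadratically.

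\begin{inftheorem}
For $n\ge k/\log k$ agents with additive valuations, the factor improves to $1-O(\log k/k^2)$.
\end{inftheorem}

\noindent Both statements are part of Theorem~\ref{thm:main}. The hidden constants are absolute, but they are large and we have not optimized them. We therefore improve on \cite{FKW,AKMV} for all sufficiently large $k$, uniformly in $n$, but not for small values such as $k=2$. We do not guarantee EF1.

\subsection{An overview of our techniques}

The difficulty with EF$k$X is that the deleted goods may be worthless to the envious agent. In \cite{AKMV} this is addressed by penalizing Nash welfare for each allocated good. We use the same idea in the form of a market with a minimum price. Suppose that all goods cost at most $1$, the minimum price is $\Theta(1/k)$, and everybody spends about $B$. Deleting any $k$ goods then lowers the price of a bundle by more than the difference between two agents' expenses. Moreover, an unsold good is worth only an $O(1/(kB))$ fraction of anybody's share. Our task is to make $B$ large.

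First, we set aside $O(nB\log k)$ goods so that the rest supports such a market (Section~\ref{sec:small}). The set-aside goods may be very valuable, and we do not try to give them to the agents who like them. We pack those that cause trouble into a few \emph{parcels} of at most $k/8$ goods each. The parcels are auctioned, and the winners pay with goods from their market bundles (Section~\ref{sec:parcel}).

It remains to dispose of the payments. With many agents, we keep the payments small enough to be spread by Round Robin (Section~\ref{sec:many}). With few agents there is only one parcel (Section~\ref{sec:few}). Either it remains a small envied bundle and can absorb the leftover goods, or it ceases to be envied and a limited amount of compensation lets everybody enter a final market.

\subsection{Further Related Work}

EFX allocations can fail to exist for non-additive valuations \cite{noEFX}, and exact EF2X and EF3X allocations are known for certain hypergraph instances \cite{KLSS}.

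Several of our tools are adapted from earlier work. Our market balances expenses up to one good, as in \cite{BKV}, through small multiplicative updates in the spirit of \cite{GK}. Scaling valuations by means of a product-maximizing matching appears in \cite{FHLSY,sqrt2}. The parcel auction is a version of the salary adjustment process of \cite{CK}. We also use the subsidy results of \cite{HS,BDNSV} and the exchange argument behind EFX with charity \cite{CKMS}.

\section{Preliminaries}

There are $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a value $v_i(g)\ge0$ for each good, and $v_i(S)=\sum_{g\in S}v_i(g)$. A \emph{partial allocation} $X=(X_1,\dots,X_n)$ consists of disjoint bundles. The goods in no bundle form the \emph{pool}, and $X$ is \emph{full} if the pool is empty. Logarithms are to base $2$, and $x^+=\max\{x,0\}$. Claims about running time assume rational values.

\begin{definition}[$\alpha$-EF$k$X]
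A partial allocation $X$ is \emph{$\alpha$-EF$k$X} if $v_i(X_i)\ge\alpha\, v_i(X_j\setminus Y)$ for all agents $i,j$ and all $Y\subseteq X_j$ with $|Y|=k$. We omit $\alpha$ when it equals $1$.
\end{definition}

\begin{definition}[$\eps$-critical good]
A good $g$ in the pool is \emph{$\eps$-critical} if $v_i(g)>\eps\, v_i(X_i)$ for some agent $i$.
\end{definition}

Neither notion changes if a valuation is multiplied by a positive constant. A bundle of at most $k$ goods imposes no EF$k$X constraint, so we may assume that $m>kn$.

\subsection{Useful Subroutines}

The \emph{envy graph} has an arc $(i,j)$ whenever $v_i(X_j)>v_i(X_i)$. Rotating bundles along its cycles makes it acyclic in polynomial time and lowers nobody's value \cite{LMMS}.

In \emph{Round Robin}, the agents take turns picking a favorite remaining good of a set $Q$. The resulting shares satisfy $|Q_i|\le\lceil |Q|/n\rceil$ and $v_i(Q_j)\le v_i(Q_i)+\max_{g\in Q}v_i(g)$.

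The next two lemmas are known. We include their short proofs.

\begin{lemma}[Halpern and Shah \cite{HS}]\label{lem:hs}
Given a square matrix $(c_{ij})$, let the arc $(i,j)$ have weight $c_{ij}-c_{ii}$, and suppose that no cycle has positive weight. Let $s_i\ge0$ be the largest weight of a possibly empty simple path starting at $i$. Then $c_{ii}+s_i\ge c_{ij}+s_j$ for all $i,j$.
\end{lemma}

\begin{proof}
Put the arc $(i,j)$ in front of a heaviest path from $j$, and delete the cycle if one arises. The result is a path from $i$ of weight at least $c_{ij}-c_{ii}+s_j$.
\end{proof}

\begin{lemma}[Brustle et al.\ \cite{BDNSV}]\label{lem:dollar}
Let $A$ be a set of agents and $q$ a positive integer. Consider at most $q|A|$ goods, each worth at most $B$ to every agent of $A$. In polynomial time one can partition them into sets $P_i$ of at most $q$ goods and find $s_i\in[0,B]$ such that $v_i(P_i)+s_i\ge v_i(P_j)+s_j$ for all $i,j\in A$.
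\end{lemma}

\begin{proof}
Add worthless dummies to reach $q|A|$ goods. In each round $t=1,\dots,q$, give every agent $i$ one remaining good $\mu_t(i)$ so as to maximize the total value. Apply Lemma~\ref{lem:hs} with $c_{ij}=v_i(P_j)$. By optimality, no round contributes positive weight to a cycle.

Consider a path ending at $j$. In round $t<q$, each agent on the path could have taken her successor's good, with $j$ taking $\mu_{t+1}(j)$. So this round contributes at most $v_j(\mu_t(j))-v_j(\mu_{t+1}(j))$. Round $q$ contributes at most $v_j(\mu_q(j))$, since $j$ could have taken the first agent's good. The sum is at most $v_j(\mu_1(j))\le B$.
\end{proof}

\subsection{From Partial to Full Allocations}

The following is \cite[Lemma 2.4]{FKW}, which extends a lemma of \cite{MS}, for the parameters that we need.

\begin{lemma}[\cite{FKW}]\label{lem:p2fa}
Let $\eps\in[0,1]$. Given a $\frac1{1+\eps}$-EF$k$X partial allocation without $\eps$-critical goods, a full $\frac1{1+\eps}$-EF$k$X allocation can be computed in polynomial time.
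\end{lemma}

We call a partial allocation \emph{$\eps$-good} if it satisfies this hypothesis. As observed in \cite{FKW}, $k$ rounds of Round Robin produce a $(1/k)$-good partial allocation.

\section{Approximate EF$k$X allocations}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $k\ge2$, every instance with $n$ additive agents has a full $\frac1{1+\eps}$-EF$k$X allocation with
\[
\eps\le C\cdot\min\left\{\frac1{nk}+\frac{\log k}{k^2},\ \frac{n\log k}{k^2}\right\}.
\]
It can be computed in polynomial time, with $k$ part of the input. In particular, $\eps=O(\sqrt{\log k}/k^{3/2})$ for all $n$, and $\eps=O(\log k/k^2)$ for $n\ge k/\log k$.
\end{theorem}

Put $q=\lfloor k/8\rfloor$ and $L=\lceil2\log k\rceil+1$. Until Section~\ref{sec:end}, fix an integer $B\ge2$ with $17BL\le q$, and let
\[
\theta=\frac2q,\qquad \eps=\frac{2\theta}{B}=\frac4{qB},\qquad \eta=\frac1{10m}.
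\]
The assumption on $B$ forces $k\ge272$, so $L\ge8$ and $q\ge136B$. Note also that $2\theta\le\frac12$ and $k^{-2}\le\eps\le1$.

\subsection{Warm-up: a market for small goods}

Suppose that we are given a set of \emph{active} agents and a set $G$ of \emph{small} goods, with $v_i(g)\le1$ for all active $i$ and $g\in G$. All agents in this subsection are active. The additive \emph{padded valuation} $\tv_i$ is given by $\tv_i(g)=\max\{v_i(g),\theta\}$ for $g\in G$ and $\tv_i(g)=v_i(g)$ for $g\notin G$. For all sets $S$ and $Y$,
\begin{equation}\label{eq:pad}
v_i(S\setminus Y)\le\tv_i(S)-\theta\,|Y\cap S\cap G|.
\end{equation}
Since $k\theta\ge16$, deleting $k$ small goods cancels a constant amount of padded envy.

A \emph{market} consists of a set $H\subseteq G$ and budgets $b_i\ge1/m$. Given multipliers $w_i\in(0,1]$, agent $i$ \emph{bids} $w_iv_i(g)$ for $g$, and the \emph{price} of $g$ is
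\[
p(g)=\max\big\{2\theta,\ \max\nolimits_i w_iv_i(g)\big\}\le1 .
\]
Prices of sets are additive. A \emph{market outcome} consists of multipliers and disjoint sets $Z_i\subseteq H$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $w_iv_i(Z_i)\ge b_i$ for all $i$.
\item $(1+\eta)w_iv_i(g)\ge p(g)$ for all $i$ and $g\in Z_i$.
\item All bids for the \emph{unsold} goods $H\setminus\bigcup_iZ_i$ are below $2\theta$.
\item Every $Z_i$ contains a good $g$ with $w_iv_i(Z_i\setminus\{g\})<(1+\eta)b_i$.
\end{enumerate}
A \emph{seed} is a family of disjoint subsets of $H$ that satisfies (a) and (b) when all multipliers equal $1$.

\begin{lemma}\label{lem:market}
Given a seed, a market outcome can be computed in polynomial time.
\end{lemma}

\begin{proof}
To \emph{resell} a good means to give it to an agent whose bid equals its price, or to leave it unsold if there is no such agent. Start from the seed with $w_i=1$, and resell all other goods of $H$. Now (a)--(c) hold. While some agent $j$ violates (d), do the following. If $w_jv_j(g)<p(g)$ for some $g\in Z_j$, resell one such good. Otherwise divide $w_j$ by $1+\eta$.

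Both operations preserve (a), because $j$ violates (d). They preserve (b) and (c), because bids and prices never increase, and $w_j$ is lowered only when $j$ bids the full price for all her goods.

By (a), $w_j\ge b_j/m\ge m^{-2}$, so each multiplier is lowered $O(m\log m)$ times. A resold good is not resold again until its holder's multiplier has been lowered. Hence the number of operations is polynomial.
\end{proof}

Fix an order on each $Z_j$. For $0\le x<b_j$, let $Z_j[x]$ be the shortest prefix of $Z_j$ for which $j$ bids at least $x$ in total, and let $Z_j[b_j]=Z_j$.

\begin{lemma}\label{lem:slice}
In a market outcome, for $0\le x\le b_j$,
\[
v_j(Z_j[x])\ge x/w_j,\qquad p(Z_j[x])\le x+2,\qquad |Z_j[x]|\le qx/2+1 .
\]
If also $x\le b_i$, then $\tv_i(Z_j[x])\le x/w_i+2$.
\end{lemma}

\begin{proof}
The first inequality holds by definition and (a). For the others we may assume $x>0$. By the minimality of the prefix or by (d), together with (b), some $g\in Z_j[x]$ satisfies
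\[
p(Z_j[x]\setminus\{g\})\le(1+\eta)^2x\le(1+3\eta)x.
\]
The price bound follows from $x\le m$ and $p(g)\le1$. The size bound follows because every price is at least $4/q$. Finally, $w_i\tv_i\le p$ on $H$, and $x/w_i\le b_i/w_i\le m$ by (a). Hence $\tv_i(Z_j[x])\le(1+3\eta)x/w_i+1\le x/w_i+2$.
\end{proof}

If all budgets equal $B$, Lemma~\ref{lem:slice} and (c) give
\begin{equation}\label{eq:market}
\tv_i(Z_j)\le v_i(Z_i)+2,\qquad\text{and}\qquad v_i(g)\le\eps\,v_i(Z_i)\ \text{ for every unsold }g.
\end{equation}
By \eqref{eq:pad}, the outcome is then $\eps$-good for the instance formed by the active agents and $H$.

\subsection{Making the Goods Small}\label{sec:small}

We now show that seeds exist once a limited number of goods has been set aside.

\begin{lemma}\label{lem:reserve}
In polynomial time one can divide the agents into \emph{active} and \emph{retired} ones, give a distinct good $\ell_i$ to each retired agent $i$, partition the other goods into sets $W$ and $G$, and rescale the valuations, so that:
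\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|W|\le17nBL$;
\item $v_i(g)\le v_i(\ell_i)/k^2$ for all retired $i$ and $g\in G$;
\item $v_i(g)\le1$ for all active $i$ and $g\in G$;
\item the active agents have disjoint \emph{reserves} $C_i\subseteq G$ of $16B$ goods each, where $v_i(g)\ge\max\{\frac12,v_j(g)\}$ for all $g\in C_i$ and all active $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each agent $i$ in turn picks a favorite remaining good $\ell_i$. Let $G$ be the set of goods left. Agents with $v_i(\ell_i)=0$ satisfy (ii) and retire. Every other agent gets $16B$ slots and a threshold $a_i=2^{-L}v_i(\ell_i)$. Join each of her slots to every $g\in G$ with $v_i(g)>a_i$, by an edge of weight $\log(v_i(g)/a_i)\in(0,L]$.

Compute a maximum-weight matching and an optimal dual solution, with values $y_s\ge0$ on slots and $\pi_g\ge0$ on goods. Thus $y_s+\pi_g$ is at least the weight of the edge $sg$, equality holds on matched edges, and unmatched vertices have value $0$. If some $\pi_g>1$, move $g$ from $G$ to $W$ and repeat. By weak duality, each such move lowers the optimum by more than $1$. So there are at most $16nBL$ moves, after which all $\pi_g\le1$.

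An agent with an unmatched slot now has $v_i(g)\le2a_i\le v_i(\ell_i)/k^2$ for all $g\in G$, and she retires. The remaining agents are active. We put their goods $\ell_i$ into $W$, which gives (i).

Let $C_i$ consist of the goods matched to the slots of an active agent $i$. If her slot $s$ is matched to $g$ and $s'$ is another of her slots, then $y_s+\pi_g\le y_{s'}+\pi_g$. Hence all her slots have the same dual value $y_i$. Divide $v_i$ by $2^{y_i+1}a_i$. Then $v_i(g)\le2^{\pi_g-1}$ for all $g\in G$, with equality on $C_i$. As $2^{\pi_g-1}\in[\frac12,1]$, this proves (iii) and (iv).

No logarithms need to be evaluated. A shortest-path matching algorithm only adds, subtracts and compares weights, so it can be run multiplicatively on the ratios $v_i(g)/a_i$. The numbers $2^{y_s}$ and $2^{\pi_g}$ are then products of polynomially many of these ratios and their inverses.
\end{proof}

From now on we use the output of this lemma. By (ii), a retired agent values any $k^2$ small goods at most as much as $\ell_i$, and no small good is $\eps$-critical for her.

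\subsection{Auctioning the Parcels}\label{sec:parcel}

A \emph{parcel} is a subset of $W$ that is allocated as a whole. Let $A$ be a set of active agents. A \emph{$c$-ladder} consists of chains $S_i^0\subseteq\dots\subseteq S_i^r$ for $i\in A$, with $r\ge1$, such that the sets $S_i^r$ are disjoint, no $S_i^0$ contains a small good, and
\[
\tv_i(S_j^t)\le v_i(S_i^{t-1})+c\qquad\text{for all $i,j\in A$ and all $t$ with }S_j^t\cap G\ne\emptyset .
\]

\begin{lemma}\label{lem:auction}
Consider a $c$-ladder and at most $|A|$ parcels that are disjoint from it and from each other. In time polynomial in $r$ and the input size, one can assign the parcels to distinct agents and find bundles $X_i$, $i\in A$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $X_i=R\cup S_i^t$ for some $t$ if $i$ receives the parcel $R$, and $X_i=S_i^r$ if she receives none;
\item $v_i(X_i)\ge v_i(S_i^r)$;
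\item $\tv_i(X_j)\le v_i(X_i)+c$ whenever $X_j$ contains a small good.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $X_i=S_i^r$ and a counter $t_R=0$ for each parcel. While some parcel $R$ is unassigned, apply the first applicable rule.
\begin{enumerate}[itemsep=0pt]
\item If some $i$ strictly prefers $R\cup S_i^{t_R}$ to $X_i$, she takes it. Her previous parcel, if any, becomes unassigned.
\item If $t_R<r$, increase $t_R$ by one.
\item Add $R$ to the bundle of an agent without a parcel.
\end{enumerate}
Nobody's value decreases, and an agent who has a parcel always keeps one. So Rule 1 is used at most once per triple $(i,R,t_R)$, and Rule 3 at most once per agent. This proves the running time, (i) and (ii).

Suppose that $X_j$ contains a small good. If $j$ has no parcel, then $\tv_i(X_j)\le v_i(S_i^{r-1})+c\le v_i(X_i)+c$. Otherwise $X_j=R\cup S_j^t$ with $t\ge1$. Rule 1 did not apply when $t_R$ was raised to $t$, so $\tv_i(X_j)\le v_i(R\cup S_i^{t-1})+c\le v_i(X_i)+c$.
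\end{proof}

\subsection{Many Agents}\label{sec:many}

The winner of a parcel may give up about $qB$ small goods, so we cannot afford many parcels. We use them only for goods of $W$ that are worth more than $B$ to somebody. If there are many such goods, we instead find agents who are so well off with a few goods of $W$ that a much smaller market budget protects them from envy.

\begin{proposition}\label{prop:many}
If $4B\le n$, then an $\eps$-good partial allocation can be computed in polynomial time.
\end{proposition}

\begin{proof}
We construct the allocation in five steps and then verify it.

\smallskip\noindent\textbf{Step 1: the first market.}
Compute a market outcome $(w,Z)$ on $G$ with budgets $3B$, using the reserves as the seed. Replace each active valuation $v_i$ by $w_iv_i$, and define $\tv_i$ from the new $v_i$. Small goods are still worth at most $1$ to active agents, and $Z$ is now a market outcome with multipliers $1$ and the same prices $p$.

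\smallskip\noindent\textbf{Step 2: the set-aside goods.}
To \emph{serve} an agent means to move her $4q$ favorite goods of $W$ to her bundle, or all of $W$ if fewer remain. First serve the retired agents.

Let $A$ be the set of unserved agents. Call $g\in W$ \emph{large} for $i$ if $v_i(g)>B$. Let $U$ be the set of goods of $W$ that are large for some agent of $A$, and let $\tau$ be the largest number of goods of $W$ that are large for a single agent of $A$ (zero if $A=\emptyset$). Let $h$ be the number of active agents served so far. While $\tau\ge40$ and $|U|>hq$, serve an agent attaining $\tau$ and update these quantities. We call the $h$ agents served in this loop \emph{satisfied}, and the agents remaining in $A$ \emph{regular}.

Before anybody is served we have $|W|\le nq$, so $|W|\le q|A|$ holds throughout. If $h\ge1$, let $D=\min\{q,\tau\}\ge40$, where $\tau$ is taken at the start of the last iteration. Since $\tau$ never increases, every satisfied agent values the goods she was served above $DB$. At the start of the last iteration, $(h-1)q<|U|\le\min\{n\tau,nq\}=nD$. Hence
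\begin{equation}\label{eq:h}
h\le nD/q+1 .
\end{equation}

If the loop ends with $|U|\le hq$, distribute $U$ among the satisfied agents, at most $q$ goods each, and create no parcels. Otherwise $|U|\le40n$, and we split $U$ into $\lceil|U|/q\rceil$ parcels of at most $q$ goods. In both cases the number $F$ of parcels satisfies
\begin{equation}\label{eq:F}
F\le\min\{|A|,\ 40n/q+1\}.
\end{equation}
Apply Lemma~\ref{lem:dollar} to $A$ and $W\setminus U$, obtaining sets $P_i$ and subsidies $s_i\in[0,B]$. The subsidy of $i$ will be paid with the goods $Z_i[s_i]$.

\smallskip\noindent\textbf{Step 3: the second market.}
Form a market on the goods sold in Step 1, except for the sets $Z_i[s_i]$, $i\in A$. Regular agents have budget $B$, and satisfied agents have budget $\beta=40B/D\in[1/m,B]$. What remains of the sets $Z_i$ is a seed, since each remainder is worth at least $3B-(B+2)\ge B$ to its owner. Let $(w',Z')$ be a market outcome, with prices $p'$. We claim that if $h\ge1$, then
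\begin{equation}\label{eq:descent}
w'_i\ge8/D\qquad\text{for every active }i.
\end{equation}

Sort the active agents by increasing $w'_i$, and let $\omega$ be the least multiplier. Let $I$ be the shortest nonempty prefix after which the multiplier jumps by a factor greater than $(1+\eta)^2$, or the set of all active agents if there is no such jump. All multipliers in $I$ are at most $(1+\eta)^{2n}\omega\le\frac54\omega$. If $i\in I$ held a good $g\in Z_j$ with $j\notin I$, then property (b) in the two markets would give
\[
w'_jv_j(g)\ge\frac{w'_j\,p(g)}{1+\eta}>(1+\eta)w'_i\,p(g)\ge(1+\eta)w'_iv_i(g)\ge p'(g),
\]
contradicting the definition of $p'$. So the agents of $I$ hold only goods of $\bigcup_{j\in I}Z_j$. As $p(Z_j)\le3B+2\le4B$, we obtain
\[
|I|\beta\le\sum_{i\in I}w'_iv_i(Z'_i)\le\tfrac54\omega\cdot4B|I| .
\]
Thus $\omega\ge\beta/(5B)=8/D$, as claimed.

\smallskip\noindent\textbf{Step 4: the auction.}
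For regular agents, define
\[
S_i^t=P_i\cup Z_i[(s_i+t-B)^+]\quad(0\le t\le B),\qquad
S_i^{B+u}=S_i^B\cup Z'_i[u\eta B]\quad(1\le u\le1/\eta).
\]
We check that this is a $5$-ladder. First, $S_i^0=P_i$ contains no small good. If $t\le B$ and $S_j^t$ contains a small good, then $s_j+t-B>0$, and Lemmas~\ref{lem:dollar} and~\ref{lem:slice} give
\[
\tv_i(S_j^t)\le v_i(P_j)+s_j+t-B+2\le v_i(P_i)+s_i+t-B+2\le v_i(S_i^{t-1})+3 .
\]
Since $\eta B/w'_i\le\eta m\le1$, the same lemmas give
\[
\tv_i(S_j^{B+u})\le v_i(P_i)+s_i+u\eta B/w'_i+4\le v_i(S_i^{B+u-1})+5 .
\]
Assign the parcels by Lemma~\ref{lem:auction}, obtaining bundles $X_i$ for the regular agents. For a retired or satisfied agent, let $X_i$ consist of her goods from Step 2, together with $\ell_i$ if she is retired.

\smallskip\noindent\textbf{Step 5: the released goods.}
Let $Q$ consist of the goods given up by the winners of parcels and of the sets $Z'_i$ of the satisfied agents. All these goods are small. By Lemma~\ref{lem:slice}, each chain of the ladder contains at most $qB+2$ small goods. So by \eqref{eq:F} the winners contribute at most $40nB+qB+2n$ goods. By \eqref{eq:h}, the satisfied agents, if there are any, contribute at most $h(20qB/D+1)\le20nB+qB+n$. Using $q\ge136B$ and $4B\le n$,
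\[
|Q|\le62nB+2qB\le nq .
\]
Distribute $Q$ among all $n$ agents by Round Robin. The final bundle of $i$ is $X_i\cup Q_i$, where $|Q_i|\le q$.

\smallskip\noindent\textbf{The allocation is EF$k$X.}
Retired and satisfied agents hold at most $6q\le k$ goods. So consider a regular agent $j$ and a set $Y\subseteq X_j\cup Q_j$ of $k$ goods. Her final bundle has at most $2q$ goods that are not small. Therefore $Y$ contains at least $k-3q\ge5q$ small goods of $X_j$. We distinguish three cases for the other agent $i$.
\begin{itemize}
\item[-] \emph{$i$ is regular.} By \eqref{eq:pad} and Lemma~\ref{lem:auction},
\[
v_i((X_j\cup Q_j)\setminus Y)\le\big(v_i(X_i)+5\big)-5q\theta+\big(v_i(Q_i)+1\big)\le v_i(X_i\cup Q_i).
\]
\item[-] \emph{$i$ is satisfied.} Any goods of $X_j\setminus G$ were passed over when she was served $4q$ goods, so $v_i(X_j\setminus G)\le v_i(X_i)/2$. By \eqref{eq:descent},
\[
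v_i(X_j\cap G)\le p(Z_j[s_j])+\frac{p'(Z'_j)}{w'_i}\le(B+2)\Big(1+\frac D8\Big)\le\frac{DB}2-1 .
\]
As $v_i(X_i)>DB$ and $v_i(Q_j)\le v_i(Q_i)+1$, she does not envy $j$.
\item[-] \emph{$i$ is retired.} The goods she was served are worth at least $v_i(X_j\setminus G)$ to her. Agent $j$ has at most $qB+2+q\le k^2$ small goods, which are worth at most $v_i(\ell_i)$. So she does not envy $j$.
\end{itemize}

\noindent\textbf{There are no critical goods.}
The pool consists of the goods unsold in one of the two markets. An active agent $i$ values each of them below $2\theta/w'_i=\eps B/w'_i$. Moreover $v_i(X_i)\ge B/w'_i$: for regular agents this follows from Lemma~\ref{lem:auction}(ii), and for satisfied agents from \eqref{eq:descent}. Small goods are never critical for retired agents.
\end{proof}

\subsection{Few Agents}\label{sec:few}

With few agents, even the payment for a single parcel may be too large to spread by Round Robin. On the other hand, all the reserves now fit into one bundle of at most $k$ goods.

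\begin{proposition}\label{prop:few}
If $5n\le B$ and $17nBL\le q$, then an $\eps$-good partial allocation can be computed in polynomial time.
\end{proposition}

\begin{proof}
Here $|W|\le q$. If some agent is retired, add $W$ to her bundle and give the active agents a market outcome on $G$ with budgets $B$, seeded by the reserves. Market bundles have at most $qB/2+1\le k^2$ goods, so no retired agent envies them. By \eqref{eq:pad} and \eqref{eq:market}, the result is $\eps$-good. Assume from now on that all agents are active.

\smallskip\noindent\textbf{Step 1: the market and the auction.}
Split each reserve into $C_i^1,C_i^2,C_i^3$ of sizes $2B,12B,2B$. Withhold all the sets $C_i^2$ and $C_i^3$. On the remaining small goods, compute a market outcome $(w,Z)$ with budgets $B$ from the seed $(C_i^1)_i$. Let $p$ be its prices and let $Z^*=\bigcup_iZ_i$.

By Lemma~\ref{lem:slice}, the sets $Z_i[t\eta B]$, $0\le t\le1/\eta$, form a $3$-ladder. Auction $W$ as a single parcel. If the winner keeps a small good, the resulting allocation $X$ satisfies
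\begin{equation}\label{eq:target}
\tv_i(X_j)\le v_i(X_i)+3\qquad\text{for all }i,j,
\end{equation}
and we go to Step 4.

\smallskip\noindent\textbf{Step 2: exchanges.}
Otherwise, by \eqref{eq:pad} and Lemma~\ref{lem:auction}, $X$ satisfies the following invariants.
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item One bundle equals $W$. The others, called \emph{ordinary}, are subsets of $Z^*$.
\item $w_iv_i(X_i)\ge B$ for all $i$.
\item For every $i$ and every ordinary $X_j$, we have $v_i(X_j)\le v_i(X_i)+3$, and $v_i(X_j\setminus Y)\le v_i(X_i)+\theta$ for all $Y\subseteq X_j$ with $|Y|=k$.
\end{enumerate}
Call a good of $Z^*$ \emph{free} if it is unallocated. Say that $i$ \emph{wants} a set $S$ if $v_i(S)>v_i(X_i)+\theta$. We repeat the following procedure, adapted from \cite{CKMS}.

Make the envy graph acyclic. If nobody envies $W$, go to Step 3. If fewer than $n$ goods are free, stop. Otherwise choose distinct free goods $g_s$ for the sources $s$ of the envy graph, all of whom hold ordinary bundles. If for some source $s$ nobody wants $X_s\cup\{g_s\}$, add $g_s$ to $X_s$ and start over.

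If there is no such source, choose for each source $s$ an inclusion-minimal set $T_s\subseteq X_s\cup\{g_s\}$ that somebody wants, and an agent $c_s$ who wants it. Fix a spanning forest of the envy graph with trees directed away from the sources, and let $\varphi(s)$ be the root of the tree containing $c_s$. Take a cycle $\Gamma$ of the map $\varphi$. For each $s\in\Gamma$, let every agent before $c_s$ on the tree path from $\varphi(s)$ to $c_s$ take her successor's bundle, and let $c_s$ take $T_s$. These paths lie in different trees, and the bundles given up are exactly the $X_s$ with $s\in\Gamma$. So this \emph{exchange} produces a partial allocation.

Nobody's value decreases in this procedure. Nobody wants a proper subset of $T_s$, and small goods are worth at most $1$, so the invariants are preserved. Each exchange raises some agent's value by more than $\theta$, to at most $m$. Hence there are at most $nm/\theta$ exchanges, with at most $m$ additions between consecutive ones.

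Suppose that we stop with fewer than $n$ free goods. Give them, and the $14nB$ withheld goods, to the holder of $W$, who then has at most $2q\le k$ goods. By (I2), $\theta\le\eps v_i(X_i)$, so (I3) makes the allocation $\frac1{1+\eps}$-EF$k$X. Every good in the pool was unsold in the market, so agent $i$ values it below $2\theta/w_i\le\eps v_i(X_i)$. In this case we are done.

\smallskip\noindent\textbf{Step 3: compensation.}
Now (I1)--(I3) hold and nobody envies $W$. We restore \eqref{eq:target} using the sets $C_i^2$. The prices from Step 1 will show that these sets suffice.

For ordinary $X_j$, let $x_j=p(X_j)-B$, which is nonnegative by (I2). Let $x_j=0$ for the holder of $W$. Put $e_j=x_j+3$. Since $p(Z^*)\le n(B+2)$ and there are $n-1$ ordinary bundles,
\[
E:=\sum\nolimits_je_j\le B+5n\le2B .
\]
Let $z_{ij}$ be the number of small goods in $X_j$ that $i$ values below $\theta$, and let $d_{ij}=v_i(X_i)+e_j-\tv_i(X_j)$. We claim that
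\begin{equation}\label{eq:deficit}
d_{ij}\ge0\qquad\text{and}\qquad\theta z_{ij}\le x_j+d_{ij}.
\end{equation}
For the holder $j$ of $W$, this is true because $z_{ij}=0$ and $W$ is not envied. Let $X_j$ be ordinary.
\begin{itemize}
\item[-] If $\theta z_{ij}\le x_j$, then (I3) gives $\tv_i(X_j)\le v_i(X_i)+3+x_j$, and \eqref{eq:deficit} follows.
\item[-] Suppose that $\theta z_{ij}>x_j$. Each of the $z_{ij}$ goods has $w_i\tv_i(g)\le\theta\le p(g)-\theta$, and all other goods of $X_j$ have $w_i\tv_i(g)\le p(g)$. So $w_i\tv_i(X_j)\le B-(\theta z_{ij}-x_j)$. By (I2) and $w_i\le1$, we get $\tv_i(X_j)\le v_i(X_i)-(\theta z_{ij}-x_j)$. Hence $d_{ij}\ge\theta z_{ij}$, and \eqref{eq:deficit} follows again.
\end{itemize}

Choose a permutation $\sigma$ minimizing $\sum_id_{i\sigma(i)}$. This sum is at most $E$, because $d_{ii}\le e_i$. Apply Lemma~\ref{lem:hs} to the matrix $(-d_{i\sigma(j)})_{ij}$. There is no positive cycle, by the choice of $\sigma$. By \eqref{eq:deficit}, an arc leaving $i$ has weight at most $d_{i\sigma(i)}$, so the lemma yields numbers $t_j\in[0,E]$. Put $s_j=t_j+E-e_{\sigma(j)}\ge0$. For each $i$, the quantity
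\begin{equation}\label{eq:best}
\tv_i(X_{\sigma(j)})+s_j=v_i(X_i)+E+t_j-d_{i\sigma(j)}
\end{equation}
is then maximized at $j=i$.

Agent $j$ takes $X_{\sigma(j)}$ and discards the $z_{j\sigma(j)}$ small goods that she values below $\theta$. She then adds a minimal set $K_j\subseteq C_j^2$ with $v_j(K_j)\ge s_j+\theta z_{j\sigma(j)}$. Such a set exists, since by \eqref{eq:deficit}
\[
s_j+\theta z_{j\sigma(j)}\le t_j+E+d_{j\sigma(j)}\le3E\le6B\le v_j(C_j^2).
\]
Call her new bundle $X'_j$. By Lemma~\ref{lem:reserve}(iv) and minimality, $\tv_i(K_j)\le v_j(K_j)\le s_j+\theta z_{j\sigma(j)}+1$ for all $i$. Each discarded good has padded value at least $\theta$ for everybody, and exactly $\theta$ for the agent who discards it. Therefore
\[
\tv_i(X'_j)\le\tv_i(X_{\sigma(j)})+s_j+1\qquad\text{and}\qquad v_i(X'_i)\ge\tv_i(X_{\sigma(i)})+s_i .
\]
By \eqref{eq:best}, $X'$ satisfies \eqref{eq:target}. Rename it $X$.

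\smallskip\noindent\textbf{Step 4: the final market.}
On all unallocated small goods, compute a market outcome $Z'$ with budgets $B$ from the seed $(C_i^3)_i$. Give agent $i$ the bundle $X_i\cup Z'_i$. By \eqref{eq:market} and \eqref{eq:target}, there are no $\eps$-critical goods, and
\[
\tv_i(X_j\cup Z'_j)\le v_i(X_i\cup Z'_i)+5 .
\]
Any $k$ goods of a bundle include at least $k-q\ge7q$ small ones, and $7q\theta\ge5$. By \eqref{eq:pad}, the allocation is EF$k$X.
\end{proof}

\subsection{Choosing the Budget}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:p2fa}, it suffices to find an $\eps$-good partial allocation. Round Robin always achieves $\eps=1/k$, which covers $k<8$. For $k\ge8$, let $\rho=q/(17L)=\Theta(k/\log k)$ and $\mu=\min\{n,\rho\}$.

If $\mu\ge8$, apply Proposition~\ref{prop:many} with $B=\lfloor\mu/4\rfloor$. If $\mu<8$, use Round Robin. In both cases
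\[
\eps=O\Big(\frac1{k\mu}\Big)=O\Big(\frac1{nk}+\frac{\log k}{k^2}\Big).
\]

If $\rho\ge5n^2$, Proposition~\ref{prop:few} applies with $B=\lfloor\rho/n\rfloor$ and gives $\eps=O(n/(k\rho))=O(n\log k/k^2)$. If $\rho<5n^2$, then $\rho/n\le5\mu$, so the previous bound is already $O(n/(k\rho))$. Returning the allocation with the better guarantee proves the stated minimum.

Finally, the smaller of $1/(nk)$ and $n\log k/k^2$ is at most their geometric mean $\sqrt{\log k}/k^{3/2}$, which also bounds $\log k/k^2$. For $n\ge k/\log k$, we have $1/(nk)\le\log k/k^2$.
\end{proof}

\section{Future Work}

Our error is $O(\log k/k^2)$ both for constant $n$ and for $n\ge k/\log k$, and it is natural to ask for this bound in between. The obstacle is the payment for a single parcel: Proposition~\ref{prop:many} can spread it only if $B=O(n)$, while Proposition~\ref{prop:few} needs $nB=O(k/\log k)$. It would also be interesting to obtain error $o(1/k^2)$, to combine error $o(1/k)$ with EF1, and to find out whether setting goods aside helps for EF2X.

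\end{document}
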